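\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Finite-time Output Feedback Stabilization\\ of Linearized Two-lane Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Yu and Krstic on the two-lane Aw--Rascle--Zhang (ARZ) traffic model. The model is linearized at a congested steady state whose four characteristic speeds are strictly ordered as in their paper. The theorem states that speed limits and density measurements at the outlet stabilize this linear system in finite time. We drop the outlet condition and require each velocity deviation to vanish at the inlet as soon as its own speed limit can reach it. One contraction shows that this problem has a unique solution, which vanishes in finite time. Uniqueness forces the outlet trace to be a static state feedback, and the observer follows by transposition. No backstepping transformation, target system or kernel equation is needed. The controller and observer keep their original form, with bounded gains and a shorter convergence time. A last section recovers the original convergence time for the original backstepping gains.
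\end{abstract}

\section{Introduction}

Stop-and-go waves in congested traffic are commonly described by the ARZ model \cite{AR,Zhang}, a pair of hyperbolic partial differential equations (PDEs) for density and velocity. On a road with two lanes, lane changing couples two such pairs. Yu and Krstic \cite{YK} control this system with one variable speed limit (VSL) and one density sensor per lane, all at the outlet. Their main theorem \cite[Section 4.2]{YK} combines an integral feedback law with a collocated observer and gives finite-time stability for $L^\infty$ initial data. It is worded for the nonlinear model, but its proof and the conclusion of \cite{YK} concern the linearization. The linear statement is the one proved here, and no claim is made about the nonlinear system.

The known proof uses backstepping. It introduces two Volterra transformations, two integro-differential target systems and two sets of eight kernel PDEs. The solvability of the kernel PDEs is taken from Hu, Di Meglio, Vazquez and Krstic \cite{HDVK}, where it is the main technical result. Auriol and Di Meglio \cite{AD16} shorten the convergence time of the state feedback by changing the target system. Coron, Hu and Olive \cite{CHO} give a simpler proof of that improvement, which adds a Fredholm transformation to the Volterra one and so still needs the kernel PDEs. A recent survey of the field is \cite{HO}.

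A second line of work constructs trajectories directly. Li and Rao \cite{LR} obtain open-loop controls by exchanging the roles of $x$ and $t$ and reading off a boundary trace. Closest to the present paper are Strecker and Aamo \cite{SA} and Strecker, Aamo and Cantoni \cite{SAC}, who solve the output feedback problem for semilinear systems by predicting the state and inverting the dynamics on the characteristic lines. For linear $2\times2$ systems, \cite{SA} also writes the resulting law in integral form. The idea of prescribing future values at the uncontrolled boundary comes from these works. We also use two standard tools: exponentially weighted norms, as in \cite{CN}, and the duality of control and observation \cite{DR}, applied to backstepping observers in \cite{AD18}.

The contribution of this paper is the proof. A weight with two upward jumps turns the prediction and the backward construction, for all four speeds at once, into a single contraction. The feedback property then follows from uniqueness, and an $L^1$ estimate with the same weight gives a bounded gain. Thus no auxiliary dynamics are derived, no transformation is inverted, and the observer needs no construction of its own. Besides calculus, we use only the contraction principle and the duality $(L^1)^*=L^\infty$. The convergence time of our state feedback is not new: it is that of \cite{AD16,CHO,SAC}.

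Section 2 states the problem and the contraction lemma. Section 3 constructs the state feedback. Section 4 constructs the observer and completes the proof of the main result, Theorem \ref{thm:main}. Section 5, which that proof does not use, treats the particular gains of \cite{YK}.

\section{Problem Statement}

\subsection{Linearized two-lane ARZ model}

Let the index $1$ denote the slow lane and $2$ the fast lane. For $\{i,j\}=\{1,2\}$, the density $\rho_i$ and velocity $u_i$ on the segment $0\le x\le L$ obey
\begin{align*}
\partial_t\rho_i+\partial_x(\rho_iu_i)&=\frac{\rho_j}{T_j}-\frac{\rho_i}{T_i},\\
\partial_tu_i+\bigl(u_i-\gamma p(\rho_i)\bigr)\partial_xu_i&=\frac{\rho_j(u_j-u_i)}{\rho_iT_j}+\frac{V(\rho_i)-u_i}{T_i^e}.
\end{align*}
Here $p(\rho)=v_m(\rho/\rho_m)^\gamma$ is the pressure, $V=v_m-p$ is the equilibrium velocity, and $T_i$, $T_i^e$ are the lane-changing and relaxation times. The inlet flux of each lane is constant, and the VSLs set the outlet velocities.

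At a uniform steady state $(\rho_i^\star,u_i^\star)$, put $p_i^\star=p(\rho_i^\star)$ and
\[
v_i=u_i-u_i^\star,\quad w_i=\frac{\gamma p_i^\star}{\rho_i^\star}(\rho_i-\rho_i^\star)+v_i,\quad
\epsilon_i=u_i^\star,\quad \mu_i=\gamma p_i^\star-u_i^\star,\quad k_i=-\frac{\mu_i}{\epsilon_i}.
\]
This is an invertible change of variables. In terms of $z=(w_1,w_2,v_1,v_2)^\top$, the linearized plant is
\begin{align}
\partial_tz+\Lambda\partial_xz&=Az,\label{pde}\\
w(0,t)&=Rv(0,t),\label{inlet}\\
v(L,t)&=U(t),\label{outlet}
\end{align}
where $A=(a_{jl})$ is a constant matrix and
\[
E=\diag(\epsilon_1,\epsilon_2),\quad D=\diag(\mu_1,\mu_2),\quad R=\diag(k_1,k_2),\quad
\Lambda=\diag(\lambda_1,\dots,\lambda_4)=\diag(E,-D).
\]
The outlet densities and the input $U$ determine the output $Y(t)=w(L,t)$. As in \cite{YK}, we assume throughout that
\begin{equation}\label{order}
-\mu_1<-\mu_2<0<\epsilon_1<\epsilon_2 .
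\end{equation}
The values of $A$, $k_1$ and $k_2$ play no role and are arbitrary from now on. Define
\[
\tau_i=\frac{L}{\mu_i},\qquad t_*=\frac{L}{\epsilon_1}+\frac{L}{\mu_2},\qquad
t_f=t_*+\frac{L}{\mu_1},\qquad t_o=t_*+\frac{L}{\epsilon_2}.
\]
The convergence times in \cite{YK} are $t_f$ for the state feedback, $t_o$ for the observer and $t_o+t_f$ for the output feedback.

\subsection{Solutions along characteristics}

Let $\Omega$ be the half-strip $[0,L]\times[0,\infty)$ or, in Section 5, a closed triangle in it. A \emph{$j$-characteristic} is a segment cut from $\Omega$ by a line $x-\lambda_jt=\text{const}$. Functions are Borel, defined at every point, and bounded by $Ce^{Ct}$ for some $C$. We write $|z|=\sum_j|z_j|$. As usual, $z$ solves $\partial_tz+\Lambda\partial_xz=f$ if
\[
z_j(p)-z_j(q)=\int_q^pf_j\,dt
\]
for any two points $p,q$ of a $j$-characteristic, the integral being taken along it. On the half-strip, initial conditions hold on all of $[0,L]$ and boundary conditions hold for $t>0$.

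Each problem below imposes one condition on each characteristic, at an end that we call its \emph{foot}. The foot may be the later end. Either $z_j$ equals a datum $g_j$ there, or $z_j$ equals a fixed multiple of another component at the same point, as in \eqref{inlet}. In the second case, all foot conditions of that other component are data. For given $f$ and $g$, integration from the feet therefore produces exactly one solution $\mathcal I(f,g)$.

We call $\phi:\Omega\to\mathbb R$ a \emph{clock} if $\phi-t$ is bounded and, for some $c>0$,
\begin{equation}\label{clock}
\phi(p)-\phi(q)\ge c\,|t(p)-t(q)|
\end{equation}
whenever $p$ and $q$ lie on one characteristic with $q$ between the foot and $p$. For $\kappa>0$, set $\|z\|_\kappa=\sup e^{-\kappa\phi}|z|$. For data $g$, the supremum is taken over the feet.

\begin{lem}\label{lem:fix}
Suppose that a clock exists. Let $f[z]$ be linear and $g[z]$ affine in $z$, with Lipschitz constants $O(1)$ and $O(1/\kappa)$ respectively in $\|\cdot\|_\kappa$ as $\kappa\to\infty$. Then $z=\mathcal I(f[z],g[z])$ has a unique solution. It is the pointwise limit of the iterates starting from $0$, and $\|z\|_\kappa\le C\|g[0]\|_\kappa$ for large $\kappa$.
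\end{lem}

\begin{proof}
If $o$ is the foot of the $j$-characteristic through $p$, then \eqref{clock} gives $\phi(o)\le\phi(p)$ and
\[
e^{-\kappa\phi(p)}\Bigl|\int_o^pf_j\,dt\Bigr|\le\|f\|_\kappa\int_0^\infty e^{-c\kappa s}\,ds=\frac{\|f\|_\kappa}{c\kappa}.
\]
Apply this first to the components whose foot conditions are all data, and then to the others. We get $\|\mathcal I(f,g)\|_\kappa\le C(\|g\|_\kappa+\|f\|_\kappa/\kappa)$, with $C$ independent of $\kappa$. So the iteration contracts by a factor at most $1/2$ for all large $\kappa$. Any two solutions have finite norm for large $\kappa$, and hence coincide.
\end{proof}

The basic case is $f[z]=Az$ with $g$ independent of $z$. In the problems below, changing the initial state on a null set changes each component of each iterate only on a null set of its characteristics. Initial states in $L^\infty$ may therefore be represented by any bounded Borel functions.

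We also need Green's formula. Suppose that $\partial_tz+\Lambda\partial_xz=Az+f$ and $\partial_t\psi+\Lambda\partial_x\psi=-A^\top\psi$ on a compact convex polygon $\Pi$ with outer normal $(\nu_x,\nu_t)$. Then
\begin{equation}\label{green}
\int_{\partial\Pi}\psi^\top(\nu_tI+\nu_x\Lambda)z\,ds=\iint_\Pi\psi^\top f\,dx\,dt .
\end{equation}
Indeed, $\psi_jz_j$ is Lipschitz on each $j$-characteristic. Integrate its derivative, apply Fubini's theorem and sum over $j$. The terms containing $A$ cancel.

\section{Full-state Feedback Control Design}

For a bounded gain $F:[0,L]\to\mathbb R^{2\times4}$, consider the law
\begin{equation}\label{state}
U(t)=\int_0^LF(x)z(x,t)\,dx .
\end{equation}
The closed loop \eqref{pde}--\eqref{outlet}, \eqref{state} has a unique solution for each initial state, also when a given function of $t$ is added to $U$. This is Lemma \ref{lem:fix} with feet at the earlier ends and the clock $\phi=t+x/(2\mu_1)$, because
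\[
e^{-\kappa\phi(L,t)}\Bigl|\int_0^LFz\,dx\Bigr|\le C\|z\|_\kappa\int_0^Le^{-\kappa(L-x)/(2\mu_1)}dx\le\frac{2\mu_1C}{\kappa}\|z\|_\kappa .
\]
We say that $F$ \emph{settles the plant in time $t_1$} if every closed-loop solution has $z(\cdot,t)=0$ a.e.\ for all $t\ge t_1$.

To find such a gain, we first construct the trajectories that it should produce. The input $U_i$ takes time $\tau_i$ to reach the inlet along a characteristic of $v_i$. We discard \eqref{outlet} and ask instead that
\begin{equation}\label{wish}
v_i(0,t)=0\quad\text{for }t>\tau_i,\qquad i=1,2.
\end{equation}

\begin{lem}\label{lem:key}
For every bounded initial state $z^0$, the problem \eqref{pde}, \eqref{inlet}, \eqref{wish} has a unique solution on the half-strip. It vanishes on $W=\{t>\tau_2+x/\epsilon_1\}$.
\end{lem}

\begin{proof}
A characteristic of $w_i$ starts on $t=0$ or at the inlet. A characteristic of $v_i$ meets $t=0$ if $x+\mu_it\le L$ on it, and otherwise it meets the inlet at a time $t>\tau_i$. So every characteristic carries exactly one condition, which defines its foot.

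Divide the half-strip into the zones
\[
Z_0=\{x+\mu_1t\le L\},\qquad Z_1=\{x+\mu_2t\le L<x+\mu_1t\},\qquad Z_2=\{L<x+\mu_2t\}.
\]
Choose numbers $0=b_0<1/\mu_1<b_1<1/\mu_2<b_2$ and put
\begin{equation}\label{phi}
\phi=t+b_rx\quad\text{on }Z_r .
\end{equation}
There are five cases for a characteristic followed away from its foot.
\begin{center}
\begin{tabular}{lllll}
\hline
Component & Foot & Time runs & Possible zones, in order & $d\phi/dt$ in $Z_r$\\
\hline
$w_i$ & $t=0$ or inlet & forward & $Z_0,Z_1,Z_2$ & $1+b_r\epsilon_i>0$\\
$v_1$ & $t=0$ & forward & $Z_0$ & $1-b_r\mu_1>0$\\
$v_2$ & $t=0$ & forward & $Z_0,Z_1$ & $1-b_r\mu_2>0$\\
$v_1$ & inlet & backward & $Z_1,Z_2$ & $1-b_r\mu_1<0$\\
$v_2$ & inlet & backward & $Z_2$ & $1-b_r\mu_2<0$\\
\hline
\end{tabular}
\end{center}
To check the order of the zones, note that $x+\mu_1t$ and $x+\mu_2t$ both increase in the first row. In the third and fourth rows one of them is constant and the other increases, since $\mu_1>\mu_2$. In every case, $\phi$ grows at a positive rate inside each zone, and at a change of zone it can only jump upward because $x\ge0$. Thus $\phi$ is a clock, and Lemma \ref{lem:fix} gives existence and uniqueness.

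Now follow any characteristic from a point of $W$ toward its foot. The quantity $t-x/\epsilon_1$ does not decrease: for $w_i$ because $\epsilon_i\ge\epsilon_1$, and for $v_i$ because $W\subset Z_2$, so that $t$ increases and $x$ decreases. The path therefore stays in $W$ and ends at the inlet at a time $t>\tau_2$. There \eqref{wish} and \eqref{inlet} give the value zero. By induction, all the iterates of Lemma \ref{lem:fix} vanish on $W$, and so does their limit.
\end{proof}

Next we compute the outlet trace. Fix $i\in\{1,2\}$ and write $n=i+2$, so that $z_n=v_i$. Integrating the $n$th equation of \eqref{pde} from $(L,t)$ to $(0,t+\tau_i)$ gives
\begin{equation}\label{trace}
v_i(L,t)=e^{-a_{nn}\tau_i}v_i(0,t+\tau_i)-\sum_{j\ne n}a_{nj}\int_0^{\tau_i}e^{-a_{nn}s}z_j(L-\mu_is,t+s)\,ds .
\end{equation}
Accordingly, with $z$ the solution of Lemma \ref{lem:key}, define the linear functional
\begin{equation}\label{ell}
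\ell_i(z^0)=-\sum_{j\ne n}a_{nj}\int_0^{\tau_i}e^{-a_{nn}s}z_j(L-\mu_is,s)\,ds .
\end{equation}

\begin{lem}\label{lem:gain}
There is a bounded gain $F$, with rows $F_1,F_2$, such that $\ell_i(z^0)=\int_0^LF_i(x)z^0(x)\,dx$ for every bounded $z^0$.
\end{lem}

\begin{proof}
Since $(L^1)^*=L^\infty$, it suffices to show that $|\ell_i(z^0)|\le C\|z^0\|_{L^1}$. Let $\omega=e^{-\kappa\phi}\le1$, with $\phi$ from \eqref{phi}, and let $J=\iint\omega|z|\,dx\,dt$. This integral is finite by Lemma \ref{lem:key}. On the $j$-characteristic $x-\lambda_jt=y$, let $s$ be the distance in time from the foot. By \eqref{clock},
\[
(\omega|z_j|)(s)\le e^{-c\kappa s}(\omega|z_j|)(0)+\int_0^se^{-c\kappa(s-r)}(\omega|Az|)(r)\,dr .
\]
Taking the supremum and the integral over this characteristic, we obtain
\begin{equation}\label{two}
\max\Bigl\{\sup\omega|z_j|,\ c\kappa\int\omega|z_j|\,ds\Bigr\}\le m_j(y):=(\omega|z_j|)(0)+\int\omega|Az|\,ds .
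\end{equation}
We claim that, with $C$ independent of $\kappa$,
\begin{equation}\label{mass}
\int m_j(y)\,dy\le C\bigl(\|z^0\|_{L^1}+J\bigr).
\end{equation}
For $j=3,4$ this is Fubini's theorem, since the foot values are initial values or zero. For $j=1,2$ there are also feet $(0,t)$. At such a foot, $\omega|z_j|\le|k_j|\,m_{j+2}(\mu_jt)$ by \eqref{inlet} and \eqref{two}, so the claim follows from the first case.

Integrating \eqref{two} in $y$ and summing over $j$ now gives $c\kappa J\le4C(\|z^0\|_{L^1}+J)$. Fix $\kappa\ge8C/c$. Then $J\le\|z^0\|_{L^1}$, and \eqref{mass} gives $\int m_j\,dy\le2C\|z^0\|_{L^1}$. On the segment in \eqref{ell}, $\omega$ has a positive lower bound, so \eqref{two} yields
\[
|z_j(L-\mu_is,s)|\le C'm_j\bigl(L-(\mu_i+\lambda_j)s\bigr).
\]
Since $\mu_i+\lambda_j\ne0$ for $j\ne n$, integration in $s$ finishes the proof.
\end{proof}

\begin{thm}\label{thm:state}
Consider the plant \eqref{pde}--\eqref{outlet} under \eqref{order}. The gain $F$ of Lemma \ref{lem:gain} settles it in time $t_*$.
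\end{thm}

\begin{proof}
Let $z$ be the solution of Lemma \ref{lem:key} with initial state $z^0$, and let $t>0$. The shift $z(\cdot,t+\cdot)$ again satisfies \eqref{pde}, \eqref{inlet} and \eqref{wish}. By uniqueness, it is the solution of Lemma \ref{lem:key} with initial state $z(\cdot,t)$. Since $v_i(0,t+\tau_i)=0$, identity \eqref{trace} reads
\[
v_i(L,t)=\ell_i\bigl(z(\cdot,t)\bigr)=\int_0^LF_i(x)z(x,t)\,dx .
\]
So $z$ is the closed-loop solution starting from $z^0$. By Lemma \ref{lem:key}, it vanishes for $t\ge t_*$ and $x<L$.
\end{proof}

\section{Collocated Observer and Output Feedback Control}

\subsection{Observer design by transposition}

The observer has the same form as in \cite{YK}. With a bounded injection gain $P:[0,L]\to\mathbb R^{4\times2}$, the estimate $\hat z=(\hat w,\hat v)$ solves
\begin{equation}\label{obs}
\partial_t\hat z+\Lambda\partial_x\hat z=A\hat z+P(x)\bigl(Y(t)-\hat w(L,t)\bigr),\qquad
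\hat w(0,t)=R\hat v(0,t),\qquad\hat v(L,t)=U(t).
\end{equation}
The error $\check z=z-\hat z=(\check w,\check v)$ satisfies
\begin{equation}\label{err}
\partial_t\check z+\Lambda\partial_x\check z=A\check z-P(x)\check w(L,t),\qquad
\check w(0,t)=R\check v(0,t),\qquad\check v(L,t)=0 .
\end{equation}
This system is well posed by Lemma \ref{lem:fix}, with feet at the earlier ends and the clock $t$.

To choose $P$, consider the \emph{adjoint plant} for $\eta=(\eta^w,\eta^v)$ with input $U'$:
\begin{equation}\label{adj}
\partial_t\eta-\Lambda\partial_x\eta=A^\top\eta,\qquad\eta^v(0,t)=D^{-1}RE\,\eta^w(0,t),\qquad\eta^w(L,t)=U'(t).
\end{equation}
When its four components are listed in reverse order, it has the form \eqref{pde}--\eqref{outlet}, with $(\epsilon_1,\epsilon_2,\mu_1,\mu_2)$ replaced by $(\mu_2,\mu_1,\epsilon_2,\epsilon_1)$. This replacement preserves \eqref{order} and $t_*$, and it exchanges $t_f$ and $t_o$. Theorem \ref{thm:state} therefore supplies a gain that settles \eqref{adj} in time $t_*$.

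\begin{thm}\label{thm:obs}
Let a bounded gain $G$, acting by $U'=\int_0^LG\eta\,dx$, settle \eqref{adj} in time $t_2$. Put
\begin{equation}\label{P}
P(x)=-G(x)^\top E .
\end{equation}
Then every solution of \eqref{err} has $\check z(\cdot,t)=0$ a.e.\ for all $t\ge t_2$.
\end{thm}

\begin{proof}
Fix $T\ge t_2$. Let $\eta$ be the closed-loop solution of \eqref{adj} with initial state $\check z(\cdot,T)$. Apply \eqref{green} on $[0,L]\times[0,T]$ to $\check z$ and $\psi(x,t)=\eta(x,T-t)$. At the inlet, the flux is
\[
\psi^\top\Lambda\check z=(RE\psi^w-D\psi^v)^\top\check v=0 .
\]
At the outlet, it is
\[
\psi^w(L,t)^\top E\,\check w(L,t)=-\int_0^L\psi(x,t)^\top P(x)\,\check w(L,t)\,dx ,
\]
whose integral in $t$ cancels the right side of \eqref{green}. What remains is
\[
\int_0^L\check z(x,T)^\top\check z(x,T)\,dx=\int_0^L\eta(x,T)^\top\check z(x,0)\,dx=0 .\qedhere
\]
\end{proof}

\subsection{Output feedback controller}

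Replacing the state in \eqref{state} by its estimate gives
\begin{equation}\label{out}
U(t)=\int_0^LF(x)\hat z(x,t)\,dx .
\end{equation}

\begin{thm}\label{thm:main}
Consider the linearized two-lane model \eqref{pde}--\eqref{outlet} under \eqref{order}, with the observer \eqref{obs} and the law \eqref{out}. There are bounded gains $F$, $P$ and a constant $C$ with the following property. For all initial states $z^0,\hat z^0\in L^\infty(0,L)^4$, the closed loop has a unique solution,
\begin{equation}\label{stab}
\|z(\cdot,t)\|_{L^\infty}+\|\hat z(\cdot,t)\|_{L^\infty}\le C\bigl(\|z^0\|_{L^\infty}+\|\hat z^0\|_{L^\infty}\bigr)\qquad(t\ge0),
\end{equation}
and $z(\cdot,t)=\hat z(\cdot,t)=0$ a.e.\ for all $t\ge2t_*$. In particular, the steady state is finite-time stable and is reached by the time $t_o+t_f=2t_*+L/\mu_1+L/\epsilon_2$.
\end{thm}

\begin{proof}
Let $F$ settle the plant in time $t_1$, let $G$ settle the adjoint plant in time $t_2$, and define $P$ by \eqref{P}. In the variables $(\check z,z)$, the closed loop consists of \eqref{err}, followed by the plant with
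\[
U=\int_0^LFz\,dx-\int_0^LF\check z\,dx .
\]
Lemma \ref{lem:fix} applies to both problems, as shown above. It gives a unique solution and the bound \eqref{stab} on $[0,t_1+t_2]$. By Theorem \ref{thm:obs}, $\check z(\cdot,t)=0$ a.e.\ for $t\ge t_2$. From then on $U$ obeys \eqref{state}, so $z$ and $\hat z$ vanish a.e.\ for $t\ge t_1+t_2$. Theorem \ref{thm:state} allows $t_1=t_2=t_*$.
\end{proof}

\section{The Original Backstepping Gains}

The gains constructed above need not equal those of \cite{YK}, which are defined by kernel equations. This section proves the result for those gains as well, including their existence. Transformations and target systems are again unnecessary.

We first write the kernel equations in the variables of the plant. For $i=1,2$ and $n=i+2$, let $\Delta_i=\{x\ge0,\ t\ge0,\ x+\mu_it\le L\}$. The $i$th row of the backstepping gain is $F_i(x)=\psi(x,0)^\top$, where $\psi:\Delta_i\to\mathbb R^4$ solves
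\begin{align}
\partial_t\psi+\Lambda\partial_x\psi&=-A^\top\psi,\label{k1}\\
(\lambda_j+\mu_i)\,\psi_j(L-\mu_it,t)&=-a_{nj}e^{-a_{nn}t}&&(j\ne n),\label{k2}\\
\mu_l\,\psi_{l+2}(0,t)&=\epsilon_lk_l\,\psi_l(0,t)&&(i\le l\le2),\label{k3}\\
\psi_3(x,0)&=h(x)&&(\text{only for }i=2).\label{k4}
\end{align}
At a vertex, \eqref{k2} takes precedence. Condition \eqref{k4} is the artificial boundary condition of \cite{HDVK,YK}, and we allow any bounded $h$. The backstepping observer gain is \eqref{P}, where $G$ is the backstepping gain of the adjoint plant.

For comparison with \cite{YK}, let $S(x)=\diag(1,1,e^{a_{33}x/\mu_1},e^{a_{44}x/\mu_2})$ be the scaling used there. Let $\mathcal K_i$ be the $i$th row of their controller kernel $[K\ \,L]$, and let $\mathcal M_i$ be the $i$th column of their observer kernel $\bigl[\begin{smallmatrix}M\\N\end{smallmatrix}\bigr]$. The functions $\psi$ for the plant and for the adjoint plant are, respectively,
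\[
e^{-a_{nn}\tau_i}S(x)\,\mathcal K_i(L-\mu_it,x)^\top
\qquad\text{and}\qquad
-e^{-a_{ii}t}S(x)^{-1}\mathcal M_i(x,L-\epsilon_it).
\]
The kernel equations in the arXiv text of \cite{YK} contain misprints, such as $\bar a^{vw}$ for $\bar a^{wv}$ in the equations for $L_{ij}$ and reversed signs in those for $M$ and $N$. System \eqref{k1}--\eqref{k4} is the corrected form, which their transformations yield.

\begin{thm}\label{thm:YK}
Under \eqref{order}, the problem \eqref{k1}--\eqref{k4} has a unique bounded solution. With the backstepping gains $F$ and $P$, the closed loop \eqref{pde}--\eqref{outlet}, \eqref{obs}, \eqref{out} has a unique solution for all $L^\infty$ initial states. It satisfies \eqref{stab} and vanishes a.e.\ for all $t\ge t_o+t_f$.
\end{thm}

\begin{proof}
Conditions \eqref{k2}--\eqref{k4} place every foot at the later end, except those of $\psi_3$ when $i=2$. With $b_0,b_1$ as in \eqref{phi}, the function $-t-b_{i-1}x$ has $t$-derivative $-1-b_{i-1}\lambda_j$ along a $j$-characteristic. This is positive in the exceptional case and negative in all others. So the function is a clock, and Lemma \ref{lem:fix} gives $\psi$. (An affine weight of this kind also underlies the recursive bound in \cite{HDVK}.)

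Let $z$ solve the plant under \eqref{state} with the backstepping gain, and let $t>0$. Apply \eqref{green} on $\Delta_i$ to $\psi$ and $z(\cdot,t+\cdot)$. The bottom side contributes $-U_i(t)$. By \eqref{k2} and \eqref{trace}, the slanted side contributes $U_i(t)-e^{-a_{nn}\tau_i}v_i(0,t+\tau_i)$. Using \eqref{inlet} and \eqref{k3} on the inlet side, we find
\[
e^{-a_{nn}\tau_i}v_i(0,t+\tau_i)=\sum_{l<i}\int_0^{\tau_i}(\mu_l\psi_{l+2}-\epsilon_lk_l\psi_l)(0,s)\,v_l(0,t+s)\,ds .
\]
For $i=1$ the sum is empty, so $v_1(0,t)=0$ for $t>\tau_1$. The case $i=2$ then gives $v_2(0,t)=0$ for $t>\tau_1+\tau_2$. Hence $z(\cdot,\tau_1+\cdot)$ satisfies \eqref{wish}, and Lemma \ref{lem:key} shows that $F$ settles the plant in time $\tau_1+t_*=t_f$. Applied to \eqref{adj}, the same result shows that $G$ settles the adjoint plant in time $t_o$. The proof of Theorem \ref{thm:main} now applies with $t_1=t_f$ and $t_2=t_o$.
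\end{proof}

\section{Conclusion}

Finite-time output feedback stabilization of the linearized two-lane ARZ model reduces to the boundary value problem \eqref{pde}, \eqref{inlet}, \eqref{wish}, which the weight \eqref{phi} solves by contraction. Its solutions are the closed-loop trajectories, and the same construction for the adjoint plant gives the observer. The backstepping controller joins this family of trajectories by the time $L/\mu_1$, which accounts for the difference between $t_f$ and $t_*$.

\end{document}
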